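\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Covariate adjustment and uniformly shorter confidence intervals for mean response in randomised trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials analysed by analysis of covariance usually report $t$ intervals for the treatment effect and for the standardised mean under each treatment. These intervals treat the covariates and treatment assignments as fixed, on the grounds that they are ancillary. We determine exactly when this is wasteful. In the normal linear model with unknown variance, for any covariate values, any randomisation scheme and any linear target, the $t$ interval is admissible if and only if certain covariance vectors span at most two dimensions as the allocation varies. Otherwise there is an interval with exact coverage conditional on every allocation, and smaller expected length at every parameter value. For a marginal mean a single covariate is enough. We then give an explicit procedure with these properties in all sufficiently large completely randomised trials with equal groups, whatever the covariate values, and for any number of covariates between three and a fixed fraction of the sample size. With proportionally many covariates its gain does not vanish, and it attains the efficiency bound for confidence sets with exact conditional coverage.
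\end{abstract}

\section{Introduction}
The report of a randomised trial commonly gives a baseline adjusted treatment effect and an adjusted mean outcome for each treatment, each with a confidence interval. The adjusted means can be obtained by averaging the outcome model's predictions over all patients, as advocated by Qu and Luo \cite{Qu}. For a continuous outcome the model is usually linear, and the intervals are the classical $t$ intervals.

These intervals are calculated as though the design had been fixed in advance. The usual justification is that, in a correctly specified model, the design is ancillary \cite{Buja}. Bartlett \cite{Bartlett} accepted this argument for the regression parameters, and showed that it fails for the population marginal mean, which also depends on the covariate distribution. That leaves a question about the cases where the argument does apply. The fixed design interval is then valid, but is anything lost by ignoring how the design was generated?

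For point estimation something can be lost. Brown \cite{Brown90}, building on Baranchik \cite{Baranchik}, showed that the least squares intercept becomes inadmissible when two or more predictors are drawn from a known normal distribution. Spiess \cite{Spiess} obtained an unbiased improvement to the adjusted treatment effect with three or more normal covariates. These improved estimators are biased conditional on the design, so one can reject them by insisting on conditional inference. Wang \cite{Wang} found a related paradox in estimating whether an interval covers its target.

For a fixed design, Joshi \cite{Joshi} proved the usual interval admissible when the variance is known. Kabaila, Giri and Leeb \cite{Kabaila} did so within a restricted class of intervals when it is unknown. Following Pratt \cite{Pratt}, Hoff and Yu \cite{HoffYu} and Sengupta and Janson \cite{Sengupta} constructed exact intervals which are shorter when the coefficients are small or sparse. They do not claim an improvement at every parameter value.

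In this paper we require coverage to hold conditional on both the covariates and the allocation, and use the randomisation only when averaging length. In Section \ref{setup} we review the usual interval. In Section \ref{main} we give a necessary and sufficient condition for it to be admissible, valid at every sample size. In Section \ref{explicit} we describe an explicit improvement and establish its efficiency. Section \ref{strat} considers stratified randomisation, Section \ref{illus} gives illustrative calculations, and Section \ref{disc} is a discussion. No assumption is made about the distribution of the covariates. Proofs are in the appendices.

\section{Confidence intervals ignoring the randomisation}
\label{setup}
We condition throughout on the baseline covariates of the $n$ patients. The randomisation scheme may depend on these, but not on outcomes. It selects an allocation $a$ from a finite set, with known probabilities $\pi_a>0$. Given $a$, the outcomes satisfy
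\[
Y=M_a\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),
\]
with $\beta$ and $\sigma$ unknown. Each design matrix $M_a$ has full column rank, leaving $\nu\ge1$ residual degrees of freedom. If singular allocations are possible, we condition on their not occurring.

The target is $\psi=l^T\beta$ for a fixed $l\ne0$. This covers any treatment contrast. It also covers the marginal mean standardised to the trial's patients,
\[
\mu_X(z)=n^{-1}\sum_{i=1}^nE(Y\mid X_i,\text{treatment }z),
\]
which is the target for which the fixed covariate variance of Qu and Luo is appropriate.

Let $\hat\beta$, $\hat\psi$ and $\hat\sigma^2$ be the usual estimators, and put
\[
V_a=(M_a^TM_a)^{-1},\qquad s_a^2=l^TV_al,\qquad u_a=V_al/s_a .
\]
Thus $u_a$ is proportional to $\mathrm{Cov}(\hat\beta,\hat\psi\mid a)$. Fix $\alpha\in(0,1)$, and let $t$ and $q$ be the upper $\alpha/2$ points of the $t_\nu$ and standard normal distributions. The usual interval is $I_t=\hat\psi\pm t s_a\hat\sigma$.

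A jointly measurable confidence set $I$ is \emph{conditionally valid} if $P(\psi\in I\mid a)\ge1-\alpha$ for every $a$, $\beta$ and $\sigma$. It is \emph{conditionally exact} if equality always holds. Write $|I|$ for its Lebesgue measure. We call $I_t$ \emph{admissible} if no conditionally valid set has $E|I|\le E|I_t|$ for all $(\beta,\sigma)$ with strict inequality somewhere. Conditional validity rules out shortening an interval by moving error probability from one allocation to another, as in Cox's example \cite{Cox}.

\section{Confidence intervals using the randomisation}
\label{main}
\subsection{Tilted intervals}
For a candidate value $\psi_0$, define
\[
T=\frac{\hat\psi-\psi_0}{s_a\hat\sigma},\qquad
\tilde\beta=\hat\beta-T\hat\sigma u_a,\qquad
\tilde\sigma=\hat\sigma g(T),\qquad g(T)=(1+T^2/\nu)^{1/2}.
\]
Then $\tilde\beta$ and $\nu\tilde\sigma^2$ are the least squares estimate and residual sum of squares under the restriction $\psi=\psi_0$. When the restriction is true, given $a$, $T$ has the $t_\nu$ distribution and is independent of $(\tilde\beta,\tilde\sigma)$.

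Let $c_\nu(b)$ be the $1-\alpha$ quantile of $|t_\nu+b|$. For any measurable \emph{tilt} $b=b_a(\tilde\beta,\tilde\sigma)$, it follows that
\begin{equation}
\{\psi_0:\ |T+b|\le c_\nu(b)\} \label{tilted}
\end{equation}
is conditionally exact. The choice $b=0$ gives $I_t$. This way of obtaining exact sets is due to \cite{Pratt,HoffYu,Hoff,Sengupta}. Our concern is whether a tilt, or any other construction, can reduce expected length everywhere.

\subsection{Admissibility}
\begin{theorem}\label{dichotomy}
Let $d$ be the dimension of the span of the vectors $u_a$.
\begin{enumerate}
\item[(a)] If $d\ge3$, some tilt makes \eqref{tilted} a conditionally exact interval with expected length strictly less than that of $I_t$ at every $(\beta,\sigma)$.
\item[(b)] If $d\le2$, then $I_t$ is admissible. Indeed, any conditionally valid set with $E|I|\le E|I_t|$ for all $(\beta,\sigma)$ differs from $I_t$ almost surely by a set of measure zero.
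\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appA}. A fixed design has $d=1$. Part (b) therefore includes admissibility of the fixed design $t$ interval, with unknown variance, among all confidence sets. It also shows that the improvement in part (a) is due entirely to the randomisation.

\subsection{Marginal means and treatment effects}
\label{twoarm}
Consider two groups of fixed sizes and the main effects model with $p$ covariates. Centre and orthonormalise the covariates to give an $n\times p$ matrix $X$. Let $Z$ be the treatment indicator, centred and scaled to unit length. The model is
\begin{equation}
Y=\beta_0n^{-1/2}\mathbf 1+\tau Z+X\gamma+\sigma\varepsilon. \label{ancova}
\end{equation}
The vector $D=X^TZ$ is the standardised difference in covariate means between the groups. Put $r^2=1-|D|^2$.

The treatment effect and the two marginal means are each a multiple of $\psi=\tau+j\beta_0$ for a constant $j$. The treatment effect has $j=0$. A marginal mean has $j\ne0$, with $j=\pm1$ when the groups are equal. Since $\hat\gamma=X^TY-\hat\tau D$, and $\hat\beta_0$, $\hat\tau$ and $X^TY$ are independent given $a$,
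\begin{equation}
V_al=r^{-2}\big(j(1-|D|^2),\ 1,\ -D\big),\qquad s_a^2=j^2+r^{-2}. \label{covvec}
\end{equation}
For $j=0$, $d$ is one more than the dimension of the affine hull of the possible values of $D$. For $j\ne0$ the same holds with $(D,|D|^2)$ in place of $D$. No three points of a paraboloid are collinear, so we obtain the following.

\begin{corollary}\label{cor}
In model \eqref{ancova}, the $t$ interval for a marginal mean $\mu_X(z)$ is admissible if and only if the imbalance $D$ takes at most two values. The $t$ interval for the treatment effect is admissible if and only if all possible values of $D$ lie on a line.
\end{corollary}

\section{An explicit baseline adjusted interval}
\label{explicit}
The tilt used to prove Theorem \ref{dichotomy} is small. We now give a procedure without tuning constants whose gain can be appreciable. In this section $n$ is even, and $n/2$ patients chosen completely at random receive each treatment. The model is \eqref{ancova}, with $p\ge3$ and $j\in\{0,1,-1\}$.

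\subsection{Construction}
Let $G$ be the event $|D|^2\le(1+p/n)/2$, which excludes only grossly imbalanced allocations. Outside $G$ we use the usual analysis. On $G$ put
\[
\eta=\frac1{r^2s_a},\qquad \delta=\frac{j^2|D|^2}{1+j^2r^2},\qquad
w(y)=\frac1{\delta+\max\{1,\,y/(p-2)\}} .
\]
Let $J$ be the set \eqref{tilted} with
\begin{equation}
b=\eta\,w(|x|^2)\,D^Tx,\qquad x=\tilde\gamma/\tilde\sigma, \label{JStilt}
\end{equation}
where $\tilde\gamma$ is the restricted estimate of $\gamma$. Let $\bar J$ be the smallest interval containing $J$. Then $J$ is conditionally exact and $\bar J$ is conditionally valid, at every sample size.

For the treatment effect, $\delta=0$ and $w$ is the positive part James--Stein shrinkage factor. The tilt gives back the fraction $w$ of the adjustment for imbalance. To shrink towards prespecified slopes $\gamma_0$ instead of zero, subtract $X\gamma_0$ from $Y$.

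\subsection{Expected length}
Define the relative length of a confidence set by $\mathrm{RL}(I)=E(|I|\mid G)/E(|I_t|\mid G)$.

\begin{theorem}\label{dominance}
Let $\alpha\le0.3$ and $\bar\kappa<1$. There is an $n_0$, depending only on $\alpha$ and $\bar\kappa$, such that
\[
\mathrm{RL}(J)\le\mathrm{RL}(\bar J)<1
\]
for every even $n\ge n_0$, every $3\le p\le\bar\kappa n$, every covariate matrix and every $(\beta,\sigma)$.
\end{theorem}

The inequality has no remainder term, and $n_0$ depends on neither the covariates nor the parameters.

\subsection{Efficiency}
Let $\theta=\gamma/\sigma$. Let $\Gamma_p(\theta)$ be $p$ minus the quadratic risk of the positive part James--Stein estimator of the mean of $N(\theta,I_p)$. Write $c=c_\infty$ for the normal version of $c_\nu$. For $\lambda\ge0$ define
\[
\ell_\lambda(y)=\big|\{T:\ |T+b|\le c(b),\text{ where }b=y+\lambda T\}\big|,\qquad
L(\lambda)=E\,\ell_\lambda\big(\sqrt{\lambda+\lambda^2}\,N\big),
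\]
where $N$ is standard normal. Lemma \ref{limit} shows that $L(\lambda)<2q$ for $\lambda>0$.

\begin{theorem}\label{efficiency}
Let $\alpha\le0.3$ and $n\to\infty$, with arbitrary covariate matrices.
\begin{enumerate}
\item[(a)] If $p/n\to0$, then uniformly in the parameters
\[
\mathrm{RL}(\bar J)=1-\frac{\Gamma_p(\theta)}{2(1+j^2)n}\{1+o(1)\}.
\]
\item[(b)] Suppose $p/n\to\kappa\in(0,1)$, and average expected lengths over $\theta\sim N(0,\omega I_p)$, where $\omega\ge0$. Then $\mathrm{RL}(J)$ and $\mathrm{RL}(\bar J)$ tend to $L(\lambda)/(2q)$, where
\[
\lambda=\frac{\kappa}{(1-\kappa)(1+\omega)}\quad(j=0),\qquad
\lambda=\frac{\kappa}{(1-\kappa)\{2+(2-\kappa)\omega\}}\quad(j=\pm1).
\]
\item[(c)] In the setting of (b), every sequence of conditionally exact sets satisfies
\[
\liminf_n\ \sup_{\beta_0,\tau}\mathrm{RL}(I)\ge L(\lambda)/(2q),
\]
even if it is constructed with knowledge of $\omega$.
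\end{enumerate}
\end{theorem}

The lower bound in (c) is an application of Pratt's argument, and is close to the optimality theory of Hoff and Yu \cite{HoffYu}. What is new is that it is attained, for every $\omega$, by a procedure which improves on $I_t$ at every parameter value. Theorems \ref{dominance} and \ref{efficiency} are proved in Appendix \ref{appB}.

\section{Stratified randomisation}
\label{strat}
The condition in Theorem \ref{dichotomy} depends only on which allocations are possible. It therefore applies directly to permuted blocks, minimisation and rerandomisation, and to models with several groups or with interactions.

Suppose that group sizes are fixed and that stratification balances every adjustment covariate exactly. Then $D=0$, and Corollary \ref{cor} shows that the usual intervals are admissible. If the analysis also adjusts for one covariate whose imbalance can take three values, the intervals for the marginal means become inadmissible. With two such covariates, whose imbalances are not confined to a line, so does the interval for the treatment effect.

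\section{Illustrative calculations}
\label{illus}
Take eight patients, completely randomised to two groups of four, with one binary covariate present in three patients. The imbalance takes four values on a line. The usual interval for the treatment effect is therefore admissible, while those for both marginal means are not.

For larger trials take $\alpha=0.05$. With one covariate per five patients and $\omega=0$, the treatment effect has $\lambda=1/4$. A coarse numerical quadrature gives $L(1/4)/(2q)\approx0.93$. As $\lambda\to\infty$, the limiting set becomes Pratt's interval, with expected length $2E\max(q_1,N)$, where $q_1$ is the upper $\alpha$ normal point. The relative length is then $0.85$.

\section{Discussion}
\label{disc}
Ancillarity of the design makes the $t$ interval valid, but it does not make it admissible. The improved intervals here carry the same conditional guarantee as the $t$ interval. Insisting on coverage conditional on the observed imbalance therefore does not remove this form of Brown's paradox.

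The gain is small when there are few covariates, or when the slopes are far from the value towards which they are shrunk. It is of first order when the covariates are numerous and individually weak. Only expected length is reduced, and in a given trial the new interval may be longer.

We have not computed $n_0$ in Theorem \ref{dominance}, and the bound in Theorem \ref{efficiency}(c) does not cover conservative sets. All the results assume a correctly specified normal linear model. They concern marginal means standardised to the trial's patients, so the additional variance identified by Bartlett \cite{Bartlett} is still needed for population means.

\appendix
\section{Finite sample theory}
\label{appA}
Throughout, $B$ is a finite constant which may change between occurrences, and $\phi$ is the standard normal density.

\subsection{Length of a tilted interval}
If $f_\nu$ is the $t_\nu$ density, implicit differentiation gives
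\[
c_\nu'(b)=\frac{f_\nu(c_\nu-b)-f_\nu(c_\nu+b)}{f_\nu(c_\nu-b)+f_\nu(c_\nu+b)} .
\]
So $c_\nu$ is smooth and even, with $c_\nu(0)=t$ and $|c_\nu'|<1$. As $\nu\to\infty$ it converges to $c$ locally uniformly, together with its derivatives. In the limit $c'(b)=\tanh\{bc(b)\}$ and $c''(0)=q$. Consequently $|c_\nu(b)-t|\le Bb^2$ for all $b$ and $\nu$.

The set \eqref{tilted} accepts $T$ when $c_\nu^-(b)\le T\le c_\nu^+(b)$, where $c_\nu^\pm(b)=\pm c_\nu(b)-b$. Both limits have slopes in $(-2,0)$. For given data, regard the tilt as a function $b(T)$. Our tilts are continuous and bounded. The extreme accepted values are then the largest root $T_+$ of $T=c_\nu^+\{b(T)\}$ and the smallest root $T_-$ of $T=c_\nu^-\{b(T)\}$. The convex hull of the set has length $s_a\hat\sigma(T_+-T_-)$. With $b_\pm=b(T_\pm)$,
\begin{equation}
|T_\pm\mp t|\le2|b_\pm|,\qquad
T_+-T_--2t=\sum_\pm\{c_\nu(b_\pm)-t\}-(b_+-b_-). \label{length}
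\end{equation}

\subsection{Inadmissibility when $d\ge3$}
The matrix $\sum_a\pi_as_au_au_a^T$ has rank $d$. Choose a matrix $\Lambda$ with $d$ rows such that the vectors $e_a=\Lambda u_a$ satisfy
\begin{equation}
\sum_a\pi_as_ae_ae_a^T=I_d. \label{iso}
\end{equation}
For $K\ge1$ and $x\in\mathbb R^d$, put $\rho(x)=(K^2+|x|^2)^{-1}$ and $v(x)=\rho(x)x$. Then
\[
\nabla v=\rho I-2\rho^2xx^T,\qquad |v|^2\le\rho,\qquad \|\nabla v\|\le\rho,\qquad \|\nabla^2v\|\le B\rho/K.
\]
For $0<\epsilon\le1$, use the tilt $b=-\epsilon\,e_a^Tv(\Lambda\tilde\beta/\tilde\sigma)$. By scale equivariance take $\sigma=1$. Constants below do not depend on $K$, $\epsilon$, $\beta$ or the data.

With $x_0=\Lambda\hat\beta/\hat\sigma$ and $\rho_0=\rho(x_0)$, we have
\[
b(T)=-\epsilon\,e_a^Tv\{(x_0-Te_a)/g(T)\}.
\]
Since $|b|\le B/K$, only a bounded range of $T$ can be accepted. On that range
\[
|b(T)|+|b'(T)|\le B\epsilon\rho_0^{1/2}\le B/K.
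\]
For large $K$ the functions $T-c_\nu^\pm\{b(T)\}$ are therefore increasing there, so the set is an interval.

By \eqref{length}, $|b_\pm-b(\pm t)|\le B\epsilon^2\rho_0$. Expanding $b(t)-b(-t)$, and writing $g=g(t)$, gives
\begin{equation}
T_+-T_--2t\le-\frac{2t\epsilon}{g}\,e_a^T\nabla v(x_0/g)e_a+B\rho_0(\epsilon^2+\epsilon/K). \label{small}
\end{equation}
Write $x_0=(\Lambda\beta+\xi_a)/\hat\sigma$, where $\xi_a$ is centred normal and independent of $\hat\sigma$. The law of $\hat\sigma$ does not depend on $a$. With $R^2=K^2+|\Lambda\beta|^2$,
\begin{equation}
R^2\rho_0\le1+2\hat\sigma^2+2|\xi_a|^2. \label{dom}
\end{equation}

Take any sequence of pairs $(K,\beta)$ with $K\to\infty$. Along a subsequence, $(K,\Lambda\beta)/R$ converges to a unit vector $(k,h)$. Put $y=h/(g\hat\sigma)$ and $\rho_*=(k^2+|y|^2)^{-1}$. For each value of $(\xi_a,\hat\sigma)$,
\[
R^2\nabla v(x_0/g)\to\rho_*I-2\rho_*^2yy^T.
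\]
This limit does not depend on $a$, and its trace is at least $(d-2)\rho_*\ge\min(1,\hat\sigma^2)$. Multiply \eqref{small} by $R^2\pi_as_a\hat\sigma$, sum over $a$, and take expectations. By \eqref{iso}, \eqref{dom} and dominated convergence,
\[
\limsup R^2(E|I|-E|I_t|)\le-\frac{2t\epsilon}{g}E\{\hat\sigma\min(1,\hat\sigma^2)\}+B\epsilon^2 .
\]
Fix $\epsilon$ so that the right side is negative. The sequence was arbitrary, so for all large $K$ we have $E|I|<E|I_t|$ at every $\beta$. This proves Theorem \ref{dichotomy}(a).

\subsection{Admissibility when $d\le2$}
We use Blyth's limiting Bayes method \cite{Blyth}, with the planar cutoffs familiar from Brown \cite{Brown71}. As in Lehmann and Stein \cite{LS}, a change in $\sigma$ is absorbed by a normal prior on $\beta$.

Let $I$ be conditionally valid, with $E|I|\le E|I_t|$ for all $\beta$ at $\sigma=1$. Given $a$, change variables from $(\hat\beta,\hat\sigma,\psi_0)$ to
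\[
x=\tilde\beta,\qquad S=\sqrt\nu\,\tilde\sigma,\qquad y=T/\sqrt{\nu+T^2}.
\]
The inverse is $\psi_0=l^Tx$, $\hat\beta=x+Syu_a$ and $\nu\hat\sigma^2=S^2(1-y^2)$. Let
\[
A_a(x,S,y)=P(\psi_0\in I\mid a,\hat\beta,\hat\sigma),
\]
which is free of the parameters by sufficiency. For $I_t$ this function is $A^0=1(|y|\le y_0)$, where $y_0=t/\sqrt{\nu+t^2}\in(0,1)$.

When $\psi_0$ is true, $x$, $S$ and $y$ are independent. Here $x\sim N\{\beta,\sigma^2(V_a-u_au_a^T)\}$, $S/\sigma$ has the $\chi_{\nu+1}$ density $\chi$, and $y$ has density $f(y)\propto(1-y^2)^{(\nu-2)/2}$. Write $dQ=\chi(S)f(y)\,dx\,dS\,dy$.

\paragraph{Combining length and coverage.}
Let $\sigma_1^2=(1-y_0^2)^{-1}$ and $\Omega=\sigma_1^2\sum_aV_a$. Let $\mathcal U$ be the span of the $u_a$. Let $\Pi_0$ be the measure on $\mathcal U$ with density $\varphi^2$, where $\varphi$ is Lipschitz with compact support. Let $h_a$ be the density of $\Pi_0*N(0,\Omega+V_a)$.

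At $\sigma=1$, the integral of $E(|I|\mid a)$ against $\Pi_0*N(0,\Omega)$ is
\[
\sqrt{2\pi}\,s_a\int A_a\,e^{S^2y^2/2}h_a(x+Syu_a)\,dQ.
\]
To see this, note that length is $s_a$ times Lebesgue measure in the variable $Sy$. If $Sy$ were instead standard normal, $(S,y)$ would have density $\chi f$. We have divided that density by $\phi(Sy)$.

Next integrate the conditional coverage inequality at $\sigma=\sigma_1$ against
\[
\Pi_0*N\{0,\ \Omega+V_a-\sigma_1^2(V_a-u_au_a^T)\}.
\]
Under this mixture $x$ has density $h_a$, and $S$ has density proportional to $e^{S^2y_0^2/2}\chi(S)$. Hence $\int(A_a-A^0)e^{S^2y_0^2/2}h_a(x)\,dQ\ge0$. Combining this with the length inequality gives
\begin{equation}
\sum_a\pi_as_a\int(A_a-A^0)\Delta_a\,dQ\le0,\qquad
\Delta_a=e^{S^2y^2/2}h_a(x+Syu_a)-e^{S^2y_0^2/2}h_a(x). \label{lagrange}
\end{equation}

\paragraph{The negative part of the integrand.}
Fix $x$ and $S$, and put
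\[
H_y=h_a(x+Syu_a)^{1/2},\qquad F=\sup_{|y|\le1}|H_y-H_0|,\qquad \zeta=S^2|y^2-y_0^2|/4.
\]
The integrand can be negative only if $|y|>y_0$ and $e^\zeta H_y<H_0$, or if $|y|\le y_0$ and $e^{-\zeta}H_y>H_0$. In either case
\[
1-e^{-\zeta}\le\frac{2F}{H_0+F},\qquad |\Delta_a|\le2F(H_0+F)\,e^{S^2y_0^2/2}.
\]
Since $f$ is bounded near $\pm y_0$, the $f$ probability that $1-e^{-\zeta}\le\epsilon$ is at most $B(1+S^{-2})\epsilon$, for every $\epsilon>0$. Integrated over $y$, the negative part is thus at most $B(1+S^{-2})F^2e^{S^2y_0^2/2}$.

Minkowski's inequality, followed by Cauchy--Schwarz inside the convolution defining $h_a$, gives
\[
\int F^2dx\le4S^2\int(\partial_{u_a}\sqrt{h_a})^2dx\le4S^2|u_a|^2\int_{\mathcal U}|\nabla\varphi|^2 .
\]
The second step uses $u_a\in\mathcal U$. Also $\int(1+S^2)e^{S^2y_0^2/2}\chi(S)\,dS<\infty$. The negative parts in \eqref{lagrange} therefore contribute at most $B\int_{\mathcal U}|\nabla\varphi|^2$, with $B$ independent of $\varphi$. By \eqref{lagrange}, the same bound holds for the positive parts.

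\paragraph{Passing to the limit.}
Take $\varphi_k(u)=\min\{1,(2-\log|u|/\log k)_+\}$. Then $\varphi_k\uparrow1$, and $\int_{\mathcal U}|\nabla\varphi_k|^2\to0$ because $d\le2$. The functions $h_a$ increase to a finite positive limit $h_a^\infty$, which is invariant under translations in $\mathcal U$. Fatou's lemma gives
\[
\int|A_a-A^0|\,\big|e^{S^2y^2/2}-e^{S^2y_0^2/2}\big|\,h_a^\infty(x)\,dQ=0.
\]
So $A_a=A^0$ almost everywhere. Since $A^0$ takes only the values zero and one, Theorem \ref{dichotomy}(b) follows.

\section{Asymptotic theory for $J$}
\label{appB}
\subsection{The limiting interval}
The following lemma shows that a tilt can be almost twice its optimal size and still help. The assumption $\alpha\le0.3$ ensures $q\ge1$.

\begin{lemma}\label{limit}
The function $\ell_\lambda$ is convex and Lipschitz. If $q\ge1$, $\lambda>0$ and $0<k<2$, then $E\,\ell_\lambda(\sqrt{k\lambda+\lambda^2}\,N)<2q$.
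\end{lemma}

\begin{proof}
The function $c^+(b)=c(b)-b$ is decreasing. It is convex because $c'(b)=\tanh\{bc(b)\}$ is increasing. Let $t_+(y)$ be the unique root of $T=c^+(y+\lambda T)$. Its epigraph is the convex set $\{(y,T):T\ge c^+(y+\lambda T)\}$, and $|t_+'|\le2$. The first claim follows from $\ell_\lambda(y)=t_+(y)+t_+(-y)$.

Let $h$ be the $N(0,k\lambda+\lambda^2)$ density. The expectation in the lemma equals
\[
\iint1\{|T+b|\le c(b)\}\,h(b-\lambda T)\,dT\,db .
\]
Replacing the indicator by $1(|T|\le q)$ gives $2q$. We compare the two inner integrals for fixed $b$, which by symmetry we take positive.

Put $b_*=b/k$ and $\vartheta=k/(k+\lambda)<1$. As a function of $T$, $h(b-\lambda T)$ is proportional to $\phi(T)e^{\vartheta(T+b_*)^2/2}$. Define
\[
F(u)=\int_{-c(u)-u}^{c(u)-u}\phi(T)e^{\vartheta(T+b_*)^2/2}\,dT.
\]
We must show $F(kb_*)<F(0)$. Differentiation gives $F'(u)=H(u,u-b_*)$, where, with $c=c(u)$,
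\[
H(u,y)=2e^{\vartheta(c^2+y^2)/2}\sinh(\vartheta cy)\,\frac{\phi(c)e^{-u^2/2}}{\cosh(uc)} .
\]
So $F$ strictly decreases on $[0,b_*]$ and strictly increases afterwards. It suffices to prove $F(2b_*)\le F(0)$.

For $u\ge0$ and $y>0$ we have $c\ge1$ and $0\le c'\le1$. Using $x\coth x\le1+x$,
\[
\partial_u\log H(u,y)=c'\{\vartheta c+\vartheta y\coth(\vartheta cy)-2c-uc'\}-u
\le c'(c^{-1}+y-c)-u\le y-u .
\]
For $0<y\le b_*$, integrating over $u\in[b_*-y,b_*+y]$ shows that $H(b_*+y,y)\le H(b_*-y,y)$. Since $H$ is odd in its second argument,
\[
F(2b_*)-F(0)=\int_0^{b_*}\{H(b_*+y,y)-H(b_*-y,y)\}\,dy\le0. \qedhere
\]
\end{proof}

\subsection{The randomisation distribution}
Take $\sigma=1$, and consider any sequence of trials and parameters with $n\to\infty$ and $3\le p\le\bar\kappa n$. Put
\[
R^2=p+|\theta|^2,\qquad \epsilon_n=p^2/(nR^2)\le1.
\]
Write $\xi_n=O_*(k_n)$ if each fixed absolute moment of $\xi_n/k_n$ is bounded for large $n$, uniformly in the covariates and parameters. Such ratios are uniformly integrable, and these bounds can be multiplied.

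Complete randomisation can be generated by pairing patients uniformly at random and tossing a fair coin within each pair. For a vector $m$ orthogonal to $\mathbf 1$,
\begin{equation}
m^TZ=n^{-1/2}\sum_{\text{pairs }\{i,i'\}}\pm(m_i-m_{i'}). \label{pairs}
\end{equation}
The squared coefficients of the signs sum to $(|m|^2-2P)/n$, where $P=\sum m_im_{i'}$ and $2|P|\le|m|^2$. The sum of $m_im_{i'}m_km_{k'}$ over distinct ordered indices is $3|m|^4-6\sum m_i^4$. Expanding the square therefore gives $EP^2\le B|m|^4/n$.

Khintchine's inequality gives $m^TZ=O_*(|m|/\sqrt n)$. Hence $D^T\theta=O_*(R/\sqrt n)$ and $|D|^2=O_*(p/n)$. We also have
\begin{equation}
E(DD^T)=I_p/(n-1),\qquad |D|^2-p/n\to0\ \text{in probability}. \label{Dfacts}
\end{equation}
The first identity follows by exchangeability. For the second, couple $Z$ to a vector $Z'$ with independent entries $\pm n^{-1/2}$ by changing $O_P(\sqrt n)$ signs. Then $|Z-Z'|\to0$ in probability, while $|X^TZ'|^2$ has mean $p/n$ and variance at most $2p/n^2$.

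Thus $P(G)\to1$. On $G$ the quantities $r$, $s_a$ and $\eta$ are bounded above and away from zero. Passing to a subsequence, we assume that $j$ is fixed and that $p/n$ and $\epsilon_n$ converge. Then $r$, $s_a$, $\eta$ and $\delta$ converge in probability to constants.

\subsection{Bounds on the endpoints}
We work on $G$. By \eqref{covvec}, the $\gamma$ component of $u_a$ is $-\eta D$. Put $x_0=\hat\gamma/\hat\sigma$ and $v_a(x)=w(|x|^2)x$. The tilt \eqref{JStilt} is $b\{T,g(T)\}$, where
\[
b(T,g)=\eta D^Tv_a(x),\qquad x=(x_0+T\eta D)/g.
\]
We have $w(y)\le\min(1,p/y)$, and $-w(y)\le yw'(y)\le0$ apart from the kink at $y=p-2$. Consequently, for $g\ge1$,
\begin{equation}
|b|\le B\sqrt p,\qquad |\partial_Tb|\le Bw|D|^2,\qquad |\partial_gb|\le|b|. \label{derivs}
\end{equation}
All accepted values thus lie in a region $|T|\le B\sqrt p$, $1\le g\le B$. There $p+|x_0|^2\le B(p+|x|^2)$, so that
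\[
w(|x|^2)\le Bw_0,\qquad w_0=p/(p+|x_0|^2).
\]

Given $a$, $\hat\gamma\sim N(\theta,I+DD^T/r^2)$. Moreover
\[
\frac{R^2}{p+|x_0|^2}\le1+2\hat\sigma^2+\frac{2|\hat\gamma-\theta|^2}{p}.
\]
It follows that $w_0=O_*(p/R^2)$ and $D^Tx_0=O_*(R/\sqrt n)$. Hence
\[
w_0D^Tx_0=O_*(\epsilon_n^{1/2}),\qquad w_0|D|^2=O_*(\epsilon_n).
\]
For $T\ge0$ in the region, $b\ge-Bw_0|D^Tx_0|$. Since $c_\nu^+$ is decreasing, $T_+\le t+Bw_0|D^Tx_0|$. The same bound holds for $-T_-$. Therefore
\[
T_\pm=O_*(1),\qquad b_\pm=O_*(\epsilon_n^{1/2}).
\]
Write $g_\pm=g(T_\pm)$. By \eqref{length}, $T_++T_-=O_*(\epsilon_n^{1/2})$, so $g_+-g_-=O_*(\epsilon_n^{1/2}/n)$. Then \eqref{derivs} gives
\begin{equation}
b_+-b_-=\int_{T_-}^{T_+}\partial_Tb(T,g_+)\,dT+O_*(\epsilon_n/n). \label{bdiff}
\end{equation}
Together with \eqref{length} and \eqref{derivs}, this shows that
\begin{equation}
T_+-T_--2t=O_*(\epsilon_n). \label{ui}
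\end{equation}

Finally, let $W=\theta+X^T\varepsilon$. It is $N(\theta,I_p)$, independent of $D$, and $\hat\gamma=W-(\hat\tau-\tau)D$. Uniformly for $T\in[T_-,T_+]$ and $g$ between $g_-$ and $g_+$,
\begin{equation}
x=\{1+o_P(1)\}\{W+O_P(1)D\},\qquad |x|/|W|\to1\ \text{in probability}, \label{xW}
\end{equation}
where the remainder terms are scalars. The second statement uses $R/|W|=O_P(1)$.

\subsection{The case $\epsilon_n\to0$}
Let $v(x)=x\min\{1,(p-2)/|x|^2\}$, which is $v_a$ with $\delta=0$. Since $\delta\le|D|^2$, we have $\delta w=O_*(\epsilon_n)$. Setting $\delta=0$ thus changes $w$ and $w'$ by factors $1+o_P(1)$. By \eqref{xW},
\[
b_\pm=\eta D^Tv(W)+o_P(\epsilon_n^{1/2}).
\]
Next,
\[
\partial_Tb=g^{-1}\eta^2\{w|D|^2+2w'(D^Tx)^2\}=\eta^2D^T\nabla v(W)D+o_P(\epsilon_n).
\]
For the first term in braces this follows from \eqref{xW}. The second term and its counterpart at $W$ are $O_P(\epsilon_n/p)$, so they are negligible if $p\to\infty$. Otherwise we may take $p$ fixed. Then $D^Tx=D^TW+o_P(R/\sqrt n)$, and $|x|^2$ and $|W|^2$ lie on the same side of the kink with probability tending to one. The expansion again follows.

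Now $T_\pm\to\pm q$ in probability and $c''(0)=q$. Equations \eqref{length} and \eqref{bdiff} give
\[
T_+-T_--2t=q\eta^2\big[\{D^Tv(W)\}^2-2D^T\nabla v(W)D\big]+o_P(\epsilon_n).
\]
The expression in square brackets is $O_*(\epsilon_n)$, also without restriction to $G$. By \eqref{Dfacts} and Stein's identity \cite{Stein}, its expectation is
\[
\frac{E\{|v(W)|^2-2\,\mathrm{div}\,v(W)\}}{n-1}=-\frac{\Gamma_p(\theta)}{n-1}.
\]
By \eqref{ui} we may take expectations. With $\eta$ denoting its limit,
\[
\mathrm{RL}(\bar J)-1=-\eta^2\Gamma_p(\theta)/(2n)+o(\epsilon_n).
\]
The positive part estimator has risk no greater than the James--Stein risk $p-(p-2)^2E|W|^{-2}$ \cite[Section 5.5]{LC}. Jensen's inequality therefore gives
\[
\Gamma_p(\theta)\ge(p-2)^2/R^2\ge n\epsilon_n/9.
\]
So $\mathrm{RL}(\bar J)<1$ eventually. If $p/n\to0$, every parameter sequence falls in this case and $\eta^2\to1/(1+j^2)$. This proves Theorem \ref{efficiency}(a).

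\subsection{The case where $\epsilon_n$ has a positive limit}
Here $p/n\to\kappa>0$ and $|\theta|^2/p\to\omega<\infty$. Let $r$, $\eta$ and $\delta$ denote their limits, which satisfy $r^{-2}=1+\delta+\eta^2\kappa$. By \eqref{xW}, $w\to w_*=(1+\omega+\delta)^{-1}$ in probability. Put $\lambda=w_*\eta^2\kappa$, which is the value in Theorem \ref{efficiency}(b). Then
\[
b_\pm=y_n+\lambda T_\pm+o_P(1),\qquad y_n=w_*\eta\,(D^T\theta+\sqrt\kappa\,N/r),
\]
where $N$ is standard normal and independent of the randomisation. The functions $T-c^\pm(y_n+\lambda T)$ have slope at least one. Hence $T_+-T_-=\ell_\lambda(y_n)+o_P(1)$, and uniform integrability gives
\begin{equation}
\mathrm{RL}(\bar J)=E\,\ell_\lambda(y_n)/(2q)+o(1). \label{caseII}
\end{equation}

The variable $D^T\theta$ need not be asymptotically normal. Represent it by \eqref{pairs} with $m=X\theta$, and multiply each sign by an independent copy of $\sqrt{\pi/2}\,|N|$. These multipliers have mean one, so by convexity and Jensen's inequality this cannot decrease $E\,\ell_\lambda(y_n)$. Given the pairing, the new sum is normal. Its variance is bounded and tends in probability to $\pi\kappa\omega/2$. Thus
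\[
\limsup E\,\ell_\lambda(y_n)\le E\,\ell_\lambda(\sqrt{k\lambda+\lambda^2}\,N),\qquad
k=\frac{1+\delta+\pi\omega/2}{1+\delta+\omega}\le\frac\pi2<2 .
\]
Lemma \ref{limit} shows that $\mathrm{RL}(\bar J)<1$ eventually.

If Theorem \ref{dominance} were false, there would be counterexamples with $n\to\infty$. A subsequence would fall in one of the two cases above, a contradiction. This proves Theorem \ref{dominance}.

If $\theta\sim N(0,\omega I_p)$, then $|\theta|^2/p\to\omega$ in probability. Our moment bounds are uniform in $\theta$, so \eqref{caseII} still holds. Now $y_n$ converges in law to $N(0,\lambda+\lambda^2)$, which proves Theorem \ref{efficiency}(b) for $\bar J$. The statement for $J$ follows from $J\subset\bar J$ and part (c), since $\mathrm{RL}(J)$ does not depend on $(\beta_0,\tau)$.

\subsection{The efficiency bound}
Let $I$ be conditionally exact. Take $\sigma=1$ and fix an allocation in $G$. Put $T'=(\hat\psi-\psi_0)/s_a$, $x=\hat\beta-T'u_a$ and $A(x,T')=P(\psi_0\in I\mid a,\hat\beta)$. Under $\psi=\psi_0$, $x$ is complete and independent of $T'\sim N(0,1)$. Exactness therefore implies
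\[
\int A(x,T')\phi(T')\,dT'=1-\alpha\quad\text{for almost every }x.
\]

Give $(\beta_0,\tau)$ the prior $N(0,MI_2)$, independently of $\gamma\sim N(0,\omega I_p)$. Then $\hat\beta$ has a centred normal density $h$, with covariance $\Sigma$ say. The Bayes expected length is
\[
s_a\iint A(x,T')\,h(x+T'u_a)\,dT'\,dx.
\]
Define $\lambda_a$ by $\lambda_a/(1+\lambda_a)=u_a^T\Sigma^{-1}u_a<1$. For fixed $x$, the ratio $h(x+T'u_a)/\phi(T')$ increases with $|T'+b|$, where $b=-(1+\lambda_a)u_a^T\Sigma^{-1}x$. By the Neyman--Pearson lemma, the integral is minimised by accepting when $|T'+b|\le c(b)$.

We have $b=y+\lambda_aT'$, where $y=-(1+\lambda_a)u_a^T\Sigma^{-1}\hat\beta\sim N(0,\lambda_a+\lambda_a^2)$. The minimum is thus $s_aL(\lambda_a)$. As $M\to\infty$, only the $\gamma$ block of $\Sigma^{-1}$ survives, and it tends to $\{(1+\omega)I+DD^T/r^2\}^{-1}$. Hence $\lambda_a\to\eta^2|D|^2/(1+\omega+\delta)$. A supremum is at least a prior average, so
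\[
\sup_{\beta_0,\tau}E(|I|\mid G)\ge E\Big\{s_aL\Big(\frac{\eta^2|D|^2}{1+\omega+\delta}\Big)\,\Big|\,G\Big\}.
\]
The function $L$ is continuous, and its argument is bounded on $G$. Theorem \ref{efficiency}(c) now follows from \eqref{Dfacts}.

\end{document}
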